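# A Sharp Dictionary Threshold for Collapse-Proof Self-Supervised Learning with Free Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

CPLearn, introduced by Sansone, Lebailly and Tuytelaars, assigns embeddings to a frozen random dictionary. Its guarantees against collapse concern global minima. We determine how large the dictionary must be to exclude collapse at local minima as well. We treat embeddings as free unit vectors in dimension $f\to\infty$ and fix the batch size $n$ and the invariance weight $\beta$. The logit scale $\Lambda$ and the logarithm of the dictionary size $c$ grow in proportion to $\sqrt f$. The threshold is $\log c=\Lambda$ when the prior is matched in forward KL divergence, and $\log c=\min(1,\beta)\Lambda$ for reverse KL.

Above the threshold, for every finite augmentation distribution, every second-order stationary point minimizes a feature decorrelation objective up to a constant factor. This holds for Gaussian codes, and for bipolar codes when $\Lambda^2/f+1/n$ is small relative to $\min(1,\beta)$. Below the threshold, leaving aside reverse KL with $\beta=1$, both kinds of codes fail. Some data distributions then have a local minimum that sends a constant fraction of the data to one code and misses the decorrelation optimum by a factor of order $f$.

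## 1 Introduction

Non-contrastive self-supervised learning (SSL) can fail through representation, dimensional, cluster or intracluster collapse. Sansone et al. (2025) asked for a design that provably avoids all four. Their method, CPLearn, computes a softmax over frozen random codes, makes it invariant to augmentations, and matches its batch average to the uniform distribution. They characterize the global minima of the loss. For a square orthogonal dictionary, they derive alignment with the codes and decorrelation.

This leaves the question of training open, because gradient methods can stop at local minima. Moreover, the method is used with far more codes than dimensions or batch elements. The codes cannot then be orthogonal, and a batch cannot be divided evenly among them.

We resolve the question for free embeddings, at fixed batch size, in the high-dimensional limit. The logits are essentially $\Lambda$ times the cosines between an embedding and the codes. For $\log c\asymp\Lambda\asymp\sqrt f$, the answer depends on the direction of the prior matching term:

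| Prior matching term | Role in Sansone et al. (2025) | Critical value of $\log c$ |
|---|---|---|
| Forward KL | Main objective | $\Lambda$ |
| Reverse KL | Remedy for instability on ImageNet-100 | $\min(1,\beta)\Lambda$ |

Our contributions are the following.

- **Above the threshold**, every second-order stationary point of this cluster-based loss is a constant-factor minimizer of a feature decorrelation objective. One dictionary works for all finite augmentation distributions. Gaussian codes need no further condition. Bipolar codes need $\Lambda^2/f+1/n$ to be small relative to $\min(1,\beta)$.
- **Below the threshold**, we construct collapsed local minima for a data distribution in which the two views coincide. Only reverse KL with $\beta=1$ is excluded. The worst approximation factor thus jumps from $O(1)$ to order $f$, the largest possible.
- **At temperatures low enough for hard assignments**, the main objective of CPLearn lies below its threshold. The reverse variant lies above its threshold when $\log c/\Lambda$ exceeds $\beta$.

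§2 discusses earlier work, §3 states the results, and §4 concludes. The longer proofs are in Appendices A–D.

## 2 Related Work

**Collapse in cluster-based SSL.** The closest works are Sansone (2023) and Sansone et al. (2025). They study which failure modes are penalized by the loss or excluded at its global minima. Govindarajan et al. (2024) document partial collapse of learned prototypes. Reverse KL is, up to a constant, the mean-entropy regularizer of Assran et al. (2022). We know of no earlier threshold in dictionary size for the existence of collapsed local minima.

**Landscapes of SSL losses.** Ziyin et al. (2023) analyze linear models. Arbel et al. (2026) give a covariance-based objective whose stable equilibria are its global minimizers. Sepanj et al. (2026) show that constant embeddings are strict saddles of a spectral loss. The latter two objectives are explicit functions of second moments, as is the frame potential of Benedetto and Fickus (2003). CPLearn computes no second moments, so their control has to come from the dictionary. Our data model is the augmentation graph of HaoChen et al. (2021).

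**Ideas used in the proofs.** We test the Hessian along a random image of a competing solution. This idea comes from the work of Montanari (2016) and Mei et al. (2017) on objectives that are linear in the Gram matrix. The competition between one aligned pattern and exponentially many others is familiar from the random energy model (Derrida, 1981) and dense associative memories (Lucibello and Mézard, 2024). It explains the value $\log c=\Lambda$. The smaller threshold $\beta\Lambda$ needs a further argument, since single codes can still dominate the softmax above it.

## 3 Method and Properties

**Notation.** We write $|\cdot|$ for the Euclidean norm, $H$ for entropy, $\mathrm{CE}$ for cross-entropy, and $q$ for the uniform distribution on $[c]=\{1,\dots,c\}$. We fix $\beta,r,\sigma>0$ and an integer $n\ge2$, and let $f\to\infty$ with
$$\Lambda=r\sqrt f,\qquad \frac{\log c}{\Lambda}\to\sigma .$$
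Positive constants $C,\kappa$ depend only on $(\beta,r,\sigma,n)$ and may change between occurrences. All asymptotic estimates are uniform over data distributions and embeddings.

**Overview of the model.** A *data distribution* is the law of an exchangeable pair of views $(x,x')$ in a finite set, with marginal $\pi>0$. A batch consists of independent $x_1,\dots,x_n\sim\pi$. An *embedding* $h$ assigns a unit vector $h_x\in\mathbb R^f$ to every view. These vectors are free variables, corresponding to a backbone of unlimited capacity.

The codes $w_1,\dots,w_c\in\mathbb R^f$ have independent entries, either uniform on $\{\pm1\}$ (*bipolar*, as in CPLearn) or standard Gaussian. Set
$$\ell_{xk}=r\,w_k\cdot h_x,\qquad Z_x=\frac1c\sum_ke^{\ell_{xk}},\qquad p_{xk}=\frac{e^{\ell_{xk}}}{cZ_x},\qquad \bar p=\frac1n\sum_ip_{x_i}.$$
Up to an additive constant, the expected mini-batch loss is
$$L(h)=\beta\,\mathbb E\big[\log Z_{x'}-p_x\cdot\ell_{x'}\big]+\mathbb E\,\frac1c\sum_k\phi(c\bar p_k).\tag{1}$$
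The first bracket equals $\mathrm{CE}(p_x,p_{x'})-\log c$. There are two versions of the second term:

- The *forward loss* has $\phi(y)=-\log y$, giving $\mathrm{KL}(q\|\bar p)$. For it, put $\sigma_\star=1$.
- The *reverse loss* has $\phi(y)=y\log y$, giving $\mathrm{KL}(\bar p\|q)$. For it, put $\sigma_\star=\min(1,\beta)$.

An embedding is a *stable point* if $L$ has zero gradient and positive semidefinite Hessian there, on the product of spheres. Every local minimum is stable.

Let $m_h=\mathbb Eh_x$ and $\Sigma_h=\mathbb Eh_xh_x^\top$. We measure quality by the decorrelation objective
$$\mathcal E(h)=\mathbb E|h_x-h_{x'}|^2+Q(h),\qquad Q(h)=|m_h|^2+\|\Sigma_h\|_F^2,\qquad \mathcal E_\star=\min_h\mathcal E(h).$$
Since $\|\Sigma_h\|_F^2=1/f+\|\Sigma_h-I/f\|_F^2$, it rewards invariance, centering and whitening. Always $1/f\le\mathcal E\le6$.

For bipolar codes, the positive results assume
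$$r^2+1/n\le\kappa_0\min(1,\beta),\tag{B}$$
where $\kappa_0\in(0,1]$ is an absolute constant fixed in Appendix B.

### 3.1 Stable Points of the Loss Function

Given embeddings $h$ and $u$, draw a Haar orthogonal matrix $\Gamma$. Move each $h_x$ along the great circle with initial velocity
$$v_x=(I-h_xh_x^\top)\Gamma u_x .$$
Let $\mathcal D_u$ denote the second derivative at time zero, averaged over $\Gamma$. At a stable point, $\mathcal D_uL\ge0$ for every $u$.

First replace the dictionary by the law of a random code $w$. Define
$$z(h_x)=\log\mathbb E_we^{rw\cdot h_x},\qquad Y_x=e^{rw\cdot h_x-z(h_x)},\qquad F=\frac1n\sum_iY_{x_i},$$
$$L_\infty=\beta J+\Psi,\qquad J=-\mathbb E[Y_x\log Y_{x'}],\qquad \Psi=\mathbb E\,\phi(F).$$
Let $M(h)=\mathbb E\|h_x\|_4^4$ for bipolar codes and $M(h)=0$ for Gaussian codes. Appendix B proves the following.

**Lemma 1 (Infinite dictionary).** *For either loss, with Gaussian codes or with bipolar codes satisfying (B), all embeddings $h,u$ obey*
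$$\mathcal D_uL_\infty(h)\le C\,\mathcal E(u)-\kappa\big(\mathcal E(h)+M(h)\big).$$

Thus any embedding with a much smaller value of $\mathcal E$ supplies a direction of negative curvature at $h$.

A finite dictionary behaves differently because an embedding can point at an individual code. Put $A=\sigma\Lambda/20$. Call code $k$ *heavy* for $x$ if $\ell_{xk}>A$, and *light* otherwise. Let $S_x$ be the set of heavy codes and $\theta_x=p_x(S_x)$ their mass. Appendix C proves the next lemma.

**Lemma 2 (Finite dictionary).** *Let $\sigma>\sigma_\star$. With probability tending to one over the dictionary, the following holds for every data distribution, stable point $h$ and embedding $u$. We have $\theta_x\le1/2$ for all $x$, and*
$$\mathcal D_uL(h)\le\mathcal D_uL_\infty(h)-\kappa\Lambda^2\,\mathbb E\theta_x+Ce^{-\kappa\sqrt f},\tag{2}$$
$$\|\mathbb Ep_x-q\|_1^2\le C\big(Q(h)+M(h)+\mathbb E\theta_x\big).\tag{3}$$

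For $\sigma>1$, the lemma follows from uniform convergence of $L$ to $L_\infty$. For the reverse loss with $\beta<\sigma<1$, a single code can carry almost all of a softmax. In that range, stability itself bounds the heavy mass, and whatever heavy mass remains adds negative curvature.

### 3.2 Properties of the Dictionary

**Theorem 1 (Threshold).** *In the setting above, the following holds with probability tending to one over the dictionary.*

*(a) Let $\sigma>\sigma_\star$, and assume (B) if the codes are bipolar. Then, for every data distribution, every stable point satisfies*
$$\mathcal E(h)+\|\mathbb Ep_x-q\|_1^2\le C\,\mathcal E_\star .$$

*(b) Let $\sigma<\sigma_\star$, and assume $\beta\ne1$ if the loss is the reverse one. For any $N\ge f$, let $x=x'$ be uniform on $N$ points. Then $\mathcal E_\star\le4/f$, but $L$ has a local minimum at which a fraction at least $\kappa$ of the points satisfy*
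$$p_{x1}>3/4\qquad\text{and}\qquad h_x\cdot w_1/|w_1|\ge\kappa .\tag{4}$$
*In particular, $\mathcal E(h)\ge\kappa^6$. The fraction is one for the forward loss, and for the reverse loss with $\beta>1$.*

*Proof.* For (a), choose $u$ with $\mathcal E(u)=\mathcal E_\star\ge1/f$. Lemmas 1 and 2 give
$$0\le\mathcal D_uL(h)\le C\mathcal E_\star-\kappa\big(\mathcal E(h)+M(h)+\Lambda^2\mathbb E\theta_x\big).$$
Combine this with (3). Part (b) is proved in Appendix D. ∎

The constant in (a) does not depend on the dimension, the number of data points or the augmentations. Whenever the data admit an embedding with small $\mathcal E$, all four failure modes are controlled.

**Corollary 1 (No collapse).** *Under Theorem 1(a), every stable point satisfies:*

- *Representation: $\mathbb E|h_x-m_h|^2\ge1-C\mathcal E_\star$.*
- *Dimensional: the effective rank $(\operatorname{tr}\Sigma_h)^2/\|\Sigma_h\|_F^2$ is at least $1/(C\mathcal E_\star)$.*
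- *Cluster: every set $R$ of codes receives average probability within $\sqrt{C\mathcal E_\star}$ of $|R|/c$.*
- *Intracluster: $\mathbb P(h_{x_1}\cdot h_{x_2}\ge1/2)\le4C\mathcal E_\star$.*

*If the data come from at least $f$ equally likely images, no two of which share a view, then $\mathcal E_\star\le4/f$.*

*Proof.* The first three items are immediate. The fourth is Markov's inequality, since $\mathbb E(h_{x_1}\cdot h_{x_2})^2=\|\Sigma_h\|_F^2$. For the last claim, distribute the images as evenly as possible among the standard basis vectors. Each vector receives mass at most $2/f$, so $|m_h|^2=\|\Sigma_h\|_F^2\le2/f$. ∎

The fourth item bounds the blocks of the adjacency matrix, which is the criterion that Sansone et al. use in their theory of intracluster collapse. For such image data the effective rank is of order $f$, although the batch size stays fixed.

**Corollary 2 (Training).** *Under Theorem 1(a), the gradient flow of $L$ converges from almost every initialization to a point satisfying Corollary 1. Under Theorem 1(b), from a nonempty open set of initializations, a fraction at least $\kappa$ of the points satisfy (4) at all times.*

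*Proof.* The loss is analytic on a compact analytic manifold, so every trajectory converges to a critical point (Łojasiewicz, 1984). For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to fixed points with an eigenvalue of modulus above one form a null set (Lee et al., 2019). Applied to the time-one map, this shows that almost every limit is stable. The open set for (b) is constructed in Appendix D. ∎

### 3.3 Practical Considerations

The temperature of CPLearn corresponds to $\Lambda=\log\big((1-\epsilon(c-1))/\epsilon\big)$, with $\epsilon$ small so that assignments can be nearly hard. In our scaling this means $\epsilon=c^{-1/\sigma+o(1)}$ with $\sigma<1$. The forward loss then falls under Theorem 1(b) for every $\beta$. For the reverse loss, the condition $\sigma>\sigma_\star$ becomes, at the level of exponents,
$$c>\epsilon^{-\beta}.$$
This is compatible with $c<1/\epsilon$ only if $\beta<1$. In that window, the proof of Theorem 1(a) gives $\mathbb E\theta_x=O(1/f)$. The guarantee therefore comes with soft assignments, and it does not arise from alignment with individual codes.

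Theorem 1(a) also applies at any second-order stationary point of a smooth network whose Jacobian onto the embeddings is surjective. Its image is then a stable point by the chain rule.

The results are asymptotic and concern the expected loss. They do not cover batch normalization, the tanh variant of the projector, convergence rates or downstream accuracy. Part (b) does not say that a typical initialization collapses.

## 4 Conclusions

For free embeddings in high dimension, the absence of collapsed local minima is governed by the ratio $\log c/\Lambda$. Above its critical value, and under (B) for bipolar codes, local optimization of a cluster-based loss solves a decorrelation problem up to a constant factor. Below it, the same loss can trap training in collapsed states. The reverse loss with $\beta=1$ below the threshold, bipolar codes outside (B) above it, and the critical case $\sigma=\sigma_\star$ remain open.

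## References

- M. Arbel, B. Terver, J. Ponce. PEIRA: Learning predictive encoders through inter-view regressor alignment. arXiv:2605.17671, 2026.
- M. Assran et al. Masked Siamese networks for label-efficient learning. ECCV, 2022.
- J. Benedetto, M. Fickus. Finite normalized tight frames. *Adv. Comput. Math.*, 2003.
- B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- H. Govindarajan et al. On partial prototype collapse in the DINO family of self-supervised methods. arXiv:2410.14060, 2024.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
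- C. Lucibello, M. Mézard. The exponential capacity of dense associative memories. *Phys. Rev. Lett.*, 2024.
- S. Mei, T. Misiakiewicz, A. Montanari, R. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.
- A. Montanari. A Grothendieck-type inequality for local maxima. arXiv:1603.04064, 2016.
- E. Sansone. The triad of failure modes and a possible way out. arXiv:2309.15420, 2023.
- E. Sansone, T. Lebailly, T. Tuytelaars. Collapse-proof non-contrastive self-supervised learning. ICML, 2025. arXiv:2410.04959.
- M. H. Sepanj, B. Ghojogh, S. Moradi, P. Fieguth. Centroid spectral coupling: Implicit alignment and representation diversity in self-supervised learning. arXiv:2611.22158, 2026.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- L. Ziyin, E. Lubana, M. Ueda, H. Tanaka. What shapes the loss landscape of self-supervised learning? ICLR, 2023.

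## A Typical Dictionaries

A quantity is *negligible* if it is $O(e^{-\kappa\sqrt f})$. We write $\doteq$ for equality up to a negligible error. Two events have probability tending to one.

1. For all $k,l$, $|w_k\cdot w_l-f\delta_{kl}|\le f^{7/8}$. This follows from Bernstein's inequality and a union bound over $e^{O(\sqrt f)}$ pairs.
2. For every intersection of $n$ half-spaces, the fraction of codes in it is within $f/\sqrt c$ of its probability. These sets have VC dimension $O(f)$, so the expected largest discrepancy is $O(\sqrt{f/c})$ (Vershynin, 2018, Theorem 8.3.23). Markov's inequality gives the claim.

All later statements about the finite dictionary are deterministic consequences of these events, for large $f$.

**Few heavy codes.** By the first event, every logit has absolute value at most $(1+o(1))\Lambda$. Let $s_0=\lceil800/\sigma^2\rceil$. A signed sum of $s_0$ codes has norm $(1+o(1))\sqrt{s_0f}$. Hence any unit vector has fewer than $s_0$ logits of absolute value above $A$. Also, the normalized sum of $s_0$ codes has no heavy code.

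**Averages over codes.** For unit vectors $e_1,\dots,e_n$, let $\xi(w)=(rw\cdot e_i)_i$. Let $\Phi$ be smooth, with all derivatives of orders $0,\dots,n$ bounded by $Ce^{3\|\xi\|_\infty}$. Let $R$ be a set of $O(1)$ codes containing every $k$ with $\|\xi(w_k)\|_\infty>2A$. Then
$$\frac1c\sum_{k\notin R}\Phi(\xi(w_k))\doteq\mathbb E_w\Phi(\xi(w)).\tag{5}$$

To prove this, take a cutoff $\chi$ with bounded derivatives that equals one for $\|\xi\|_\infty\le2A$ and zero for $\|\xi\|_\infty\ge2A+1$. Write
$$(\chi\Phi)(\xi)=\int\mathbf 1\{\xi\ge b\}\,\partial_1\cdots\partial_n(\chi\Phi)(b)\,db .$$
By the second event, the empirical and true means of $\chi\Phi$ differ by $O(f\Lambda^ne^{6A}/\sqrt c)$. This is negligible because $e^{6A}=c^{0.3+o(1)}$. The set $R$ contributes $O(e^{6A}/c)$ to the empirical mean. Finally, $\mathbb E|(1-\chi)\Phi|\le Ce^{-\kappa f}$ by sub-Gaussian tails.

**The light part of a softmax.** Call a set $S$ *admissible* for a unit vector $h$ if $|S|\le s_0$ and all logits outside $S$ are at most $2A$. The heavy set is admissible. Let $\tilde Z=c^{-1}\sum_{k\notin S}e^{\ell_k}$. Let $\tilde p$ be $p$ conditioned on the complement of $S$, with expectation $\tilde{\mathbb E}$. For every unit vector $e$,
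$$\tilde Z\doteq \exp z(h),\quad \max_k\tilde p_k\doteq0,\quad \tilde{\mathbb E}(w_k\cdot e)^2+\frac1c\sum_k(w_k\cdot e)^2\le C,\quad \mathrm{KL}(\tilde p\|q)\le C.\tag{6}$$
Likewise, $c\,\tilde p_x\cdot\tilde p_y\doteq\mathbb E_wY_xY_y$. These facts follow from (5), from $0\le z\le r^2/2$, and from $\mathrm{KL}(\tilde p\|q)=\tilde{\mathbb E}\ell-\log\tilde Z$. In each sum, the $O(1)$ terms omitted by (5) contribute only $O(fe^{4A}/c)$.

**Approximating the loss.** Two approximations follow.

- If $\sigma>1$, every $p_{xk}$ is negligible and $Z_x\doteq e^{z(h_x)}$. Any $O(1)$ codes contribute negligibly to (1). Thus (5) gives $L\doteq L_\infty$ for both losses.
- For the reverse loss and any $\sigma$, define $\tilde L$ by replacing $(Z,p)$ with $(\tilde Z,\tilde p)$ in (1). For any admissible sets, the same argument gives $\tilde L\doteq L_\infty$.

Along the great circles of §3.1, keep the sets $S_x$ fixed at their initial values. Since $|v_x|\le1$, they remain admissible for times $|\tau|\le1/\Lambda$.

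The third time derivatives of $L,\tilde L,L_\infty$ are bounded by a polynomial in $f$. Indeed, the log-probabilities and their first three derivatives are $O(\Lambda^3)$, or $O(1+|w|^3)$ in the case of $L_\infty$. A function with $|g|\le\delta$ and $|g'''|\le K$ on $[-\tau,\tau]$ has $|g''(0)|\le4\delta/\tau^2+K\tau$. Taking $\tau=\delta^{1/3}$, we obtain
$$\mathcal D_uL\doteq\mathcal D_uL_\infty\quad(\sigma>1),\qquad \mathcal D_u\tilde L\doteq\mathcal D_uL_\infty\quad(\text{reverse loss}).\tag{7}$$

## B Infinite Dictionary

We prove Lemma 1. Indices $i,j$ refer to batch elements, and $a\in[f]$ to coordinates. Write
$$G_{ij}=h_{x_i}\cdot h_{x_j},\qquad U_{ij}=u_{x_i}\cdot u_{x_j},\qquad s_i=rh_{x_i},\qquad M=M(h).$$
Let $\lambda(s)=s^2/2$ for Gaussian codes and $\lambda(s)=\log\cosh s$ for bipolar codes. Then $z(h_{x_i})=\sum_a\lambda(s_{ia})$, and $\mu_i=\mathbb E_w[Y_iw]$ has coordinates $\lambda'(s_{ia})$. All positive and negative moments of $Y_i$ and $F$ are bounded, uniformly in $f$ and $n$.

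With $P_i=I-h_{x_i}h_{x_i}^\top$, we have $\mathbb E_\Gamma v_iv_j^\top=U_{ij}P_iP_j/f$. The acceleration is $-|v_i|^2h_{x_i}$, and $I-P_iP_j$ has rank at most two. Hence, for a function $\Theta$ of a fixed number of vectors whose Euclidean gradient and Hessian have bounded operator norm,
$$\mathcal D_u\Theta=-\sum_ih_{x_i}\cdot\nabla_i\Theta+\frac1f\sum_{i,j}U_{ij}\,\nabla_i\cdot\nabla_j\Theta+O(1/f).\tag{8}$$
The moment bounds show that this applies to both terms of $L_\infty$.

**Invariance term.** For a pair of views, $\Theta=\sum_a[\lambda(s'_a)-\mu_as'_a]$. Since $\lambda''(s)=1+O(s^2)$ and $\lambda'''(s)=O(|s|)$, equation (8) gives
$$\mathcal D_u\Theta=\sum_a\big[\lambda''(s_a)s_as'_a-(\mu'_a-\mu_a)s'_a\big]+r^2|u_x-u_{x'}|^2-r^2+O(1/f).$$
Use $\lambda''(s)ss'\le\frac12(\lambda''(s)s^2+s'^2)$ and symmetrize the second summand in $(x,x')$. For bipolar codes $|s|\le r\le1$, so $0.4\le\lambda''(s)\le1-s^2/2$. For both kinds of codes we get
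$$\mathcal D_uJ\le r^2\mathbb E|u_x-u_{x'}|^2-\frac{r^2}5\mathbb E|h_x-h_{x'}|^2-\frac{r^4}4M+\frac Cf.\tag{9}$$

**Prior term.** Fix a batch. Let $\Theta=\mathbb E_w\phi(F)$ and $K_{ij}=\mathbb E_w[Y_iY_j\phi''(F)]$. Since $\nabla_iY_i=rY_i(w-\mu_i)$,
$$\nabla_i\cdot\nabla_j\Theta=\frac{r^2}{n^2}\mathbb E_w\big[\phi''(F)Y_iY_j(w-\mu_i)\cdot(w-\mu_j)\big]+\delta_{ij}\frac{r^2}n\mathbb E_w\Big[\phi'(F)Y_i\Big(|w-\mu_i|^2-\sum_a\lambda''(s_{ia})\Big)\Big].$$
This equals $r^2fK_{ij}/n^2+O(1)$. For bipolar codes, use $|w|^2=f$. For Gaussian codes, first integrate the component of $w$ orthogonal to the batch embeddings.

The first-order part of (8) involves
$$\sum_ih_{x_i}\cdot\nabla_i\Theta=\frac1n\sum_{i,a}s_{ia}\mathbb E_w\big[Y_i(w_a-\mu_{ia})\phi'(F)\big]=\frac1{n^2}\sum_{i,j}T_{ij}.$$
For Gaussian codes, integration by parts gives the last equality with $T_{ij}=r^2G_{ij}K_{ij}$.

For bipolar codes, write $Y_i=\prod_a(1+\mu_{ia}w_a)$ and use this formula on all of $[-1,1]^f$. Let $Y_i^a$ omit the $a$-th factor. For $w_a=\pm1$, we have $(1+\mu_{ia}w_a)(w_a-\mu_{ia})=(1-\mu_{ia}^2)w_a$. The fundamental theorem of calculus in $w_a$ then gives the equality with
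$$T_{ij}=\sum_ab_{ia}\mu_{ja}K^a_{ij},\qquad b_{ia}=s_{ia}(1-\mu_{ia}^2),\qquad K^a_{ij}=\mathbb E^a\big[Y_i^aY_j^a\phi''(F)\big].$$
Here $\mathbb E^a$ draws $w_a$ uniformly from $[-1,1]$ and leaves the other coordinates bipolar.

In both cases,
$$\mathcal D_u\Psi=\frac1n\mathbb E\big[r^2K_{11}-T_{11}\big]+\frac{n-1}n\mathbb E\big[r^2U_{12}K_{12}-T_{12}\big]+O(1/f).\tag{10}$$

**A positive form.** We have $\phi''(F)=F^{-\gamma}$, with $\gamma=2$ for the forward loss and $\gamma=1$ for the reverse loss. Thus
$$\phi''(F)=n^\gamma\int_0^\infty\tau^{\gamma-1}e^{-\tau\sum_iY_i}\,d\tau .$$
For a vector-valued function $g$ of the data, independence of the batch elements gives
$$\mathbb E[g_{x_1}\cdot g_{x_2}\,K_{12}]=n^\gamma\int_0^\infty\tau^{\gamma-1}\,\mathbb E_w\big[\varphi^{n-2}|V_g|^2\big]\,d\tau,\tag{11}$$
where $\varphi=\mathbb E_xe^{-\tau Y_x}$ and $V_g=\mathbb E_x[g_xY_xe^{-\tau Y_x}]$. In particular, this form is positive semidefinite. The same argument applies to $K_{12}^a$.

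**Gaussian codes.** Write $Y_xe^{-\tau Y_x}=\psi_\tau(w\cdot h_x)$. Let $\alpha_j$ be the coefficients of $\psi_\tau$ in the orthonormal Hermite basis. Using $|G_{12}|\le1$ and Cauchy–Schwarz,
$$\mathbb E_w|V_u|^2=\sum_{j\ge0}\alpha_j^2\,\mathbb E[U_{12}G_{12}^j]\le\|\psi_\tau\|_2^2\big(|m_u|^2+\|\Sigma_u\|_F\|\Sigma_h\|_F\big).\tag{12}$$
We have $\varphi\le1$ and $\int\tau^{\gamma-1}\|\psi_\tau\|_2^2\,d\tau=2^{-\gamma}$. Therefore
$$\mathbb E[U_{12}K_{12}]\le C\big(Q(u)+\sqrt{Q(u)Q(h)}\big).\tag{13}$$

For a lower bound, put $Q=Q(h)$ and $X=m_h+\Sigma_hw$. Then $\mathbb E|X|^2=Q$ and $\mathbb E|X|^4\le3Q^2$. As $\tau\to0$, we have $\alpha_0\to1$ and $\alpha_1\to r$. So, with $\delta=\min(1,r)/2$ and $\tau$ small,
$$\mathbb E[V_h\cdot X]=\alpha_0|m_h|^2+\alpha_1\|\Sigma_h\|_F^2\ge\delta Q .$$

By (12), $\mathbb E|V_h|^2\le e^{r^2}Q$. Since $\mathbb E(1-\varphi)\le\tau$, the event $\{\varphi<1/2\}$ has probability at most $2\tau$. By Hölder's inequality, it contributes at most $e^{r^2/2}(6\tau)^{1/4}Q$ to $\mathbb E[V_h\cdot X]$. This is at most $\delta Q/2$ for $\tau\le\tau_0(r)$. Cauchy–Schwarz on the complementary event gives
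$$\mathbb E\big[|V_h|^2\mathbf 1\{\varphi\ge1/2\}\big]\ge\delta^2Q/4 .$$
Integrating over $\tau\le\tau_0$ in (11), we find
$$\mathbb E[G_{12}K_{12}]\ge\kappa Q(h).\tag{14}$$

The first term of (10) vanishes for Gaussian codes. The lemma now follows from (9), (10), (13), (14), Young's inequality and $1/f\le Q(u)$.

**Bipolar codes.** In this part, $C_0$ denotes an absolute constant. For $r\le1$, the moment bounds give $K_{ij},K^a_{ij}\le C_0$.

Expand the integrands of $K_{ij}$ and $K_{ij}^a$ to second order around $w_a=0$. Their constant terms agree, and their linear terms have mean zero. Every factor $1+\mu_{la}w_a$ lies in $[1/5,2]$, and $(\partial_aF)^2\le\frac1n\sum_l\mu_{la}^2(Y_l^a)^2$. It follows that
$$|K^a_{ij}-K_{ij}|\le C_0\Big(s_{ia}^2+s_{ja}^2+\frac1n\sum_ls_{la}^2\Big).$$
Both $b_{ia}$ and $\mu_{ia}$ lie between $s_{ia}-s_{ia}^3$ and $s_{ia}$. Summing over $a$ gives
$$\mathbb E\,|T_{ij}-r^2G_{ij}K_{ij}|\le C_0r^4M.\tag{15}$$

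For small $\beta$, this error is too large for (9) to absorb, so we need a second bound. The form $\mathcal B_a(g,g')=\mathbb E[g_{x_1}g'_{x_2}K^a_{12}]$ is symmetric and positive semidefinite. Hence
$$\mathbb ET_{12}=\sum_a\mathcal B_a(b_a,\mu_a)\ge-\frac14\sum_a\mathcal B_a(b_a-\mu_a,b_a-\mu_a)\ge-C_0r^6M.\tag{16}$$

Next, $K_{12}$ differs from its Gaussian counterpart by at most $C\sum_i\|h_{x_i}\|_4^4$. This is Lindeberg's replacement argument, whose inputs here are:

- The two coordinate laws share their first three moments.
- The normalizers satisfy $|z(h_x)-r^2/2|\le r^4\|h_x\|_4^4$.
- As a function of $(\log Y_i)_i$, the integrand $Y_1Y_2F^{-\gamma}$ has derivatives up to order four bounded by $C$ times itself. Its moments stay bounded during the replacement.

Consequently, (13) and (14) become
$$\mathbb E[U_{12}K_{12}]\le C\big(Q(u)+\sqrt{Q(u)(Q(h)+M)}\big),\qquad \mathbb E[G_{12}K_{12}]\ge\kappa Q(h)-CM .$$
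With (15), the second bound gives $\mathbb ET_{12}\ge\kappa Q(h)-CM$. Average this with (16), using weights $\eta$ and $1-\eta$. Bounding the first term of (10) by (15), we get
$$\mathcal D_u\Psi\le\big[C_0r^4(r^2+1/n)+C\eta\big]M-\kappa\eta Q(h)+C\big(Q(u)+\sqrt{Q(u)(Q(h)+M)}\big).$$
Set $\kappa_0=\min(1,1/(8C_0))$, and choose $\eta\in(0,1]$ with $C\eta\le\beta r^4/16$. Under (B), the bracket is at most $3\beta r^4/16$. Adding $\beta$ times (9) and applying Young's inequality proves the lemma. ∎

## C Finite Dictionary

We prove Lemma 2.

**Code usage.** We have $\|p_x-\tilde p_x\|_1=2\theta_x$. By Cauchy–Schwarz and Appendix A,
$$\|\mathbb E\tilde p_x-q\|_1^2\le c|\mathbb E\tilde p_x|^2-1\doteq\mathbb E[Y_1Y_2]-1\le\mathbb Ee^{\mu_1\cdot\mu_2}-1\le|\mathbb E\mu_1|^2+C\,\mathbb E(\mu_1\cdot\mu_2)^2 .$$
The right side is at most $C(Q(h)+M(h))$, because $\mathbb E|\mu_1-rh_{x_1}|^2\le r^6M(h)$. Since $Q(h)\ge1/f$ absorbs negligible errors, this proves (3).

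If $\sigma>1$, then $\theta_x\doteq0$, and the remaining claims follow from (7). From now on, the loss is the reverse one and $\beta<\sigma\le1$.

**The derivative at one point.** Define
$$B_{xk}=\mathbb E[\log(c\bar p_k)\mid x_1=x]-\beta\,\mathbb E[\ell_{x'k}\mid x],\qquad p_x^+=\mathbb E[p_{x'}\mid x].$$
Then $|B_{xk}|=O(\Lambda)$. We drop the index $x$ when it is fixed. Moving only the logits of $x$ in a direction $g\in\mathbb R^c$ gives
$$\dot L/\pi(x)=\operatorname{Cov}_p(g,B)+\beta(p-p^+)\cdot g .\tag{17}$$

Put $t=1-\theta$. Hats denote conditioning on heavy codes and tildes conditioning on light codes. The law of total covariance reads
$$\operatorname{Cov}_p(g,B)=t\,\widetilde{\operatorname{Cov}}(g,B)+\theta\,\widehat{\operatorname{Cov}}(g,B)+\theta t\,(\hat{\mathbb E}g-\tilde{\mathbb E}g)(\hat{\mathbb E}B-\tilde{\mathbb E}B).\tag{18}$$
Equations (17) and (18) hold for all $\beta$ and $\sigma$.

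By Gibbs' inequality, $\tilde{\mathbb E}\log(c\bar p_k)\le\mathrm{KL}(\tilde p\|q)$. So (6) gives $\tilde{\mathbb E}B\le C$. For the heavy codes, use $\bar p_k\ge p_k/n$ and $\hat{\mathbb E}\log p_k\ge\log(\theta/s_0)$. Whenever $\theta>0$, these bounds give
$$\hat{\mathbb E}B-\tilde{\mathbb E}B\ge(\sigma-\beta-o(1))\Lambda+\log\theta .\tag{19}$$

**A maximum principle.** Choose $x$ with the smallest light mass $t$, and suppose that $t<1/2$. Let $v$ be the vector in the span of its heavy codes with $rw_k\cdot v=1$ for all $k\in S$. By near-orthogonality, all its coefficients are $(1+o(1))/(rf)$. Thus $g_k=rw_k\cdot v$ is $o(1)$ uniformly outside $S$, and $0<h_x\cdot v\le C/\Lambda$.

In (18), the first term is $o(t\Lambda)$ and the second vanishes. By (19), $\operatorname{Cov}_p(g,B)\ge\kappa t\Lambda$.

By the choice of $x$ and (6), every view $y$ satisfies
$$p_y(S^c)\ge t_y\,\tilde p_y(S^c)\ge(1-o(1))t .$$
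Therefore
$$(p-p^+)\cdot g=\sum_{k\notin S}(p_k^+-p_k)(1-g_k)\ge-o(t).$$
Stationarity says that the Euclidean gradient with respect to $h_x$ equals $\pi(x)\nu h_x$ for some $\nu\in\mathbb R$. Equation (17) gives $\nu\,h_x\cdot v\ge\kappa t\Lambda$, and hence
$$\nu\ge\kappa t\Lambda^2 .\tag{20}$$

Now take a unit vector $e$ orthogonal to $h_x$ and to its heavy codes, and set $g_k=rw_k\cdot e$. By (6), $\operatorname{Var}_pg\le Ct$. Along the straight line in direction $e$,
$$(\log Z)''=\dot p\cdot g=\sum_k\dot p_k^2/p_k=\operatorname{Var}_pg,\qquad \|\ddot p\|_1\le2\operatorname{Var}_pg .$$
By Cauchy–Schwarz, $\sum_k\dot{\bar p}_k^2/\bar p_k$ is at most $\operatorname{Var}_pg$ times the fraction of the batch equal to $x$. In the second derivative of (1), the coefficients multiplying $\ddot p$ are $O(\Lambda)$. The Euclidean second derivative is therefore at most $C\pi(x)t\Lambda$.

Stability on the sphere requires this derivative to be at least $\pi(x)\nu$, which contradicts (20). Hence $\theta_x\le1/2$ for every $x$.

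**Curvature from heavy codes.** Dots now denote derivatives along the great circles of §3.1. We have $\mathbb E_\Gamma\ddot\ell=-(1-1/f)\ell$ and $\mathbb E_\Gamma\dot\ell_{xk}^2\le r^2|w_k|^2/f\le C$. Differentiating (1) twice gives
$$\mathcal D_uL=-(1-1/f)\,\mathbb E\operatorname{Cov}_{p_x}(\ell_x,B_x)+R_1+R_2,\tag{21}$$
where
$$\begin{aligned}R_1&=\mathbb E\Big[\beta(1-1/f)(p_x-p_{x'})\cdot\ell_{x'}+\beta\operatorname{Var}_{p_{x'}}\dot\ell_{x'}-2\beta\operatorname{Cov}_{p_x}(\dot\ell_x,\dot\ell_{x'})\\&\qquad\quad+\operatorname{Cov}_{p_x}\big((\dot\ell_x-p_x\cdot\dot\ell_x)^2,B_x\big)\Big],\\ R_2&=\mathbb E\sum_k\dot{\bar p}_k^2/\bar p_k .\end{aligned}$$
The same formula holds for $\tilde L$. There $p$ is replaced by $\tilde p$, the batch mean $\bar p$ by $\check p=\frac1n\sum_i\tilde p_{x_i}$, and $B$ by the corresponding $\tilde B$. We compare the two formulas term by term, writing $\bar\theta=\mathbb E\theta_x$.

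Since all $\theta_x\le1/2$, we have $\bar p\ge\check p/2$. Using $|\log y|\le2|y-1|$ for $y\ge1/2$,
$$\mathbb E\,\tilde{\mathbb E}|B_x-\tilde B_x|\le\mathbb E\sum_k\check p_k\,|\log(\bar p_k/\check p_k)|\le2\,\mathbb E\|\bar p-\check p\|_1\le4\bar\theta .\tag{22}$$

After averaging over $\Gamma$, with $B$ held fixed, each term of $R_1$ is a multilinear form in at most four copies of $p_x,p_{x'}$. Its coefficients are $O(\Lambda)$. Replacing $p$ by $\tilde p$ thus costs $O(\Lambda\bar\theta)$. Replacing $B$ by $\tilde B$ afterwards costs $O(\bar\theta)$, by (22).

For $R_2$, put $\zeta_k=\dot{\bar p}_k/\bar p_k$. This is a convex combination of centered logit derivatives with weights independent of $\Gamma$, so $\mathbb E_\Gamma\zeta_k^2\le C$. The inequality $b^2/a\ge2\zeta b-\zeta^2a$ gives
$$R_2-\tilde R_2\le\mathbb E\sum_k\big[2\zeta_k(\dot{\bar p}_k-\dot{\check p}_k)-\zeta_k^2(\bar p_k-\check p_k)\big]\le C\bar\theta .$$
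The last step uses $\dot p_k=\sum_lp_kp_l(\dot\ell_k-\dot\ell_l)$ and Cauchy–Schwarz in $\Gamma$.

It remains to compare the leading covariances. By (22), replacing $\tilde B$ by $B$ in $\widetilde{\operatorname{Cov}}(\ell,\tilde B)$ costs $O(\Lambda\bar\theta)$ on average. By (6), the light variance of $\ell$ is bounded. The heavy variance is at most $\sum_k\hat p_k\log^2\hat p_k\le s_0$. Hence (18) gives
$$\operatorname{Cov}_p(\ell,B)-\widetilde{\operatorname{Cov}}(\ell,B)=\theta t\,(\hat{\mathbb E}\ell-\tilde{\mathbb E}\ell)(\hat{\mathbb E}B-\tilde{\mathbb E}B)+O(\theta\Lambda).$$
Here $t\ge1/2$ and $\hat{\mathbb E}\ell-\tilde{\mathbb E}\ell\ge A-C$. If $\log\theta\ge-(\sigma-\beta)\Lambda/2$, the right side is at least $\kappa\theta\Lambda^2$ by (19). Otherwise, both it and $\theta\Lambda^2$ are negligible.

Altogether,
$$\mathcal D_uL\le\mathcal D_u\tilde L-(\kappa\Lambda^2-C\Lambda)\bar\theta+Ce^{-\kappa\sqrt f}.$$
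With (7), this proves (2). ∎

## D Collapsed Local Minima

We prove Theorem 1(b). Here $x=x'$ is uniform on $[N]$ and $\sigma<1$. The bound $\mathcal E_\star\le4/f$ follows from the explicit embedding in the proof of Corollary 1. Write $e_0=w_1/|w_1|$.

For each loss, we give a compact region in whose interior (4) holds for the required fraction of points. We then show that no minimizer of $L$ over this region lies on its boundary. Such a minimizer is a local minimum of $L$. Moreover, the points of the region with loss below the boundary minimum form a nonempty open set that gradient flow cannot leave, as Corollary 2 requires. Finally, (4) gives $e_0^\top\Sigma_he_0\ge\kappa^3$, and so $\mathcal E(h)\ge\kappa^6$.

**Reverse loss.** Choose small constants $\alpha,\eta>0$ with
$$\sin\alpha<\sigma/20,\qquad \min(1,\beta)\cos\alpha>\sigma+\eta .$$
If $\beta>1$, constrain every point to the cap $h_x\cdot e_0\ge\cos\alpha$. If $\beta<1$, constrain $\lfloor\eta N\rfloor$ points to the cap and leave the others free.

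In the cap, code 1 is the only heavy code, and
$$t\doteq0,\qquad \log Z=\ell_1-\log c+o(1)\le\Lambda .$$
In particular, (4) holds there. Let $h$ minimize $L$ under these constraints.

We first control the free points when $\beta<1$. Write
$$L=(1-\beta)\,\mathbb E\,\mathrm{KL}(p_x\|q)-\mathbb E\Big[H(\bar p)-\frac1n\sum_iH(p_{x_i})\Big].$$
The bracket lies in $[0,\log n]$, so moving one point changes its expectation by at most $n\log n/N$. By Appendix A, some unit vector has no heavy code, and hence bounded KL divergence. By minimality, every free point $y$ has $\mathrm{KL}(p_y\|q)\le C$.

By data processing, $\mathrm{KL}(p_y\|q)\ge\theta_y\log(c/s_0)-\log2$. Thus $\theta_y=o(1)$, and $\log Z_y\le C$ for every free point.

Suppose that a constrained point $x$ lies on the boundary of the cap. Rotate it towards $e_0$ at unit speed. Its logit derivative $g$ has $g_1=(\sin\alpha+o(1))\Lambda$ and $\tilde{\mathbb E}g^2\le C$. Since $p^+=p$, equations (17) and (18) give
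$$N\dot L=O(t\Lambda)+t\Lambda(\sin\alpha+o(1))(B_1-\tilde{\mathbb E}B).\tag{23}$$

We have $B_1\le\log c-\beta\ell_1$. Every batch element $y$ satisfies $\log(c\bar p_k)\ge\ell_{yk}-\log Z_y-\log n$. Using (6),
$$B_1-\tilde{\mathbb E}B\le\log c-\beta\ell_1+\mathbb E\big[\min_i\log Z_{x_i}\mid x_1=x\big]+C .$$

- If $\beta>1$, take $i=1$. The bound is at most $(1-\beta)\ell_1+C$.
- If $\beta<1$, take $i=2$, which is free with probability at least $1-\eta$. The bound is at most $(\sigma-\beta\cos\alpha+\eta+o(1))\Lambda$.

In both cases it is at most $-\kappa\Lambda$. Since $t>0$, the derivative (23) is negative, contradicting minimality.

**Forward loss.** Constrain every point by $p_{x1}\ge3/4$. The vector $e_0$ satisfies this constraint. By (6), the constraint implies $\ell_{x1}\ge\log c-1$. So code 1 is heavy and $h_x\cdot e_0\ge\sigma-o(1)$.

Replace one vector $h_x$ by $h'$, and mark the new quantities with primes. In a batch containing $x$, each $\log\bar p_k$ changes by at most $|\log(p'_k/p_k)|$. Such a batch has probability at most $n/N$. By (6),
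$$N(L'-L)\le\beta\big(H(p')-H(p)\big)+n|\log(Z'/Z)|+C|h'-h_x| .\tag{24}$$

Suppose that a constrained minimizer has $p_{x1}=3/4$. Let $t$ be the light mass at $x$, and let $\vartheta=1/4-t$ be the mass of the other heavy codes. Set $\rho=2$ if $t\ge\Lambda^{-3/4}$, and $\rho=1$ otherwise.

We prescribe increments $d_k$ for the heavy logits. For $k\in S\setminus\{1\}$, take $d_k=-D$ with $D=40/\sigma$. Choose $d_1$ so that $\sum_{k\in S}e^{\ell_k}$ is multiplied by $\rho$. Explicitly,
$$\tfrac34e^{d_1}=\rho\theta-\vartheta e^{-D}\in[3/4,2],$$
so $0\le d_1\le1$.

These increments can be realized on the sphere. Let $h_S$ and $h'_S$ be the vectors in the span of the heavy codes that have the old and the new heavy logits. Then $h_S$ is the projection of $h_x$ on this span. Near-orthogonality gives
$$|h'_S-h_S|=O(1/\Lambda),\qquad |h'_S|^2-|h_S|^2=\frac2{\Lambda^2}\Big(\sum_{k\in S}d_k\ell_k+o(\Lambda)\Big).$$
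If $|S|\ge2$, the last expression is negative because $DA=2\Lambda$. If $S=\{1\}$, then $t=1/4$ and $\ell_1=\log c+O(1)$, so $|h'_S|=\sigma+o(1)$. In both cases $|h'_S|<1$.

Complete $h'_S$ to a unit vector $h'$ by rescaling $h_x-h_S$. If this component vanishes, use any direction orthogonal to the span. Then $|h'-h_x|=O(\Lambda^{-1/2})$. The other logits move by $O(\sqrt\Lambda)$, so $S$ remains admissible. Since $z$ is Lipschitz, (6) gives $\tilde Z'/\tilde Z=1+O(\Lambda^{-1/2})$.

Both before and after the move,
$$H(p)=H_0+t\big(\log c+O(1)\big),$$
where $H_0\le\log(s_0+1)$ is the entropy of the vector $((p_k)_{k\in S},t)$.

- *Case $\rho=2$.* Here $Z'/Z=2-t+o(1)$, $t'\le2t/3$ and $p'_1\ge6/7-o(1)$. The entropy falls by at least $\frac13\Lambda^{-3/4}\log c-C$, which tends to infinity. The other terms of (24) are bounded.
- *Case $\rho=1$.* Here $Z'/Z=1+o(1)$ and $(t'-t)\log c=O(\Lambda^{-1/4})$. The mass of the other heavy codes falls from $1/4+o(1)$ to $e^{-D}/4+o(1)$, with their proportions unchanged. So $p_1'>3/4$, and $H_0$ falls by a positive constant. The other terms of (24) are $o(1)$.

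In both cases $h'$ is feasible and lowers the loss, contradicting minimality. This completes the proof of Theorem 1(b). ∎
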